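\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newcommand{\K}{\mathcal{K}}
\newcommand{\La}{\mathcal{L}}

\title{The Layer-based Diffusion Auction:\\ A Short Proof on Trees and a Correction on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the sale of identical items through a social network to buyers with diminishing marginal utilities. The layer-based diffusion mechanism (LDM) of Liu, Lian and Zhao addresses this problem when the seller knows a bound $\mu$ on the branching of the network. Their main result says that LDM is individually rational, incentive compatible and non-wasteful, and that its social welfare and revenue are at least those of VCG among the seller's neighbors. We give a short proof of all five properties on trees, under the same bound and with ties broken in one fixed order. The incentive, welfare and revenue claims all come from one inequality about the lowest accepted bid. On general graphs the proof still gives four of the properties. The fifth, incentive compatibility, is false for LDM as defined. We give a counter-example, and we restore the property by changing one definition and the corresponding bound.
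\end{abstract}

\section{Introduction}
A seller in a social network can reach only her own neighbors directly. To reach anyone else, she needs the buyers to invite their own competitors. Diffusion auctions, introduced for one item by Li et al.~\cite{li17}, are designed to make such invitations a dominant strategy. With several items the incentives are delicate. The first two mechanisms for unit-demand buyers~\cite{zhao18,kawasaki20} both turned out to be manipulable~\cite{takanashi19,guo22,liu22}, so it is useful to have proofs that are easy to check.

Liu, Lian and Zhao~\cite{liu22} allowed each buyer to demand several units. They designed a mechanism for trees, called LDM-Tree, and defined LDM on graphs by running LDM-Tree on a breadth-first search (BFS) tree. Both require a known bound $\mu$ on how many children of a buyer have children themselves. For both, the authors state five properties: individual rationality, incentive compatibility, non-wastefulness, and social welfare and revenue no lower than under the Vickrey-Clarke-Groves (VCG) auction among the seller's neighbors.

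In this paper, we prove the five properties of LDM-Tree by a shorter argument (Section~\ref{trees}). We use the same mechanism, valuations and bound $\mu$. Ties, which~\cite{liu22} leaves unspecified, are broken in one fixed order.

On graphs, four of the properties follow at once. Incentive compatibility cannot be proved, because it fails on a network with a single triangle for every number of items and every $\mu\ge1$. We therefore modify the rule that decides which buyers are left out of a round. If $\mu$ is a valid bound for the modified rule, our proof gives all five properties on graphs (Section~\ref{graphs}).

\section{The Model}
A seller $s$ has $\K\ge1$ identical items and a nonempty set $r_s$ of neighbors in a finite set $N$ of buyers. Buyer $i$ has marginal values $v_i^1\ge\dots\ge v_i^{\K}\ge0$ and a set $r_i$ of neighbors, with $i\notin r_i$. Her value for $x$ units is $v_i(x)=v_i^1+\dots+v_i^x$. She reports a vector $\hat v_i$ of the same form and invites a set $\hat r_i\subseteq r_i$.

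A buyer is \emph{valid} if a chain of invitations leads to her from $s$, who invites all of $r_s$. Layer $\La_l$ consists of the buyers whose shortest such chain has length $l$, and $\La_{<l}$ is the union of the earlier layers. From the reports of the valid buyers, a mechanism gives $\pi_i$ units to buyer $i$ and charges her $p_i\in\mathbb R$. Her utility is $u_i=v_i(\pi_i)-p_i$. Invalid buyers receive and pay nothing.

\begin{definition}
A mechanism is \emph{individually rational} (IR) if $u_i\ge0$ whenever $\hat v_i=v_i$. It is \emph{incentive compatible} (IC) if the report $(v_i,r_i)$ maximizes $u_i$ whatever the others report. It is \emph{non-wasteful} if $\sum_i\pi_i=\K$ for all reports.
\end{definition}

The \emph{social welfare} is $\sum_i\hat v_i(\pi_i)$ and the \emph{revenue} is $\sum_ip_i$. The benchmark for both is VCG run on the reports of $\La_1=r_s$.

We call the $\K$ entries of $\hat v_i$ the \emph{bids} of $i$. Bids are always ranked by value, with ties broken by the buyer's name and then in favor of the earlier unit. We write $W_k(X)$ for the sum of the $k$ highest bids of a set $X$ of buyers, with $W_k(\emptyset)=0$.

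\section{The Existing Proof}
The only proof we know for LDM-Tree with multi-unit demand is the original one~\cite{liu22}. Fang et al.~\cite{fang23} treat multi-unit demand with a different mechanism. The monotonicity criteria of Guo et al.~\cite{guo25} concern single-parameter valuations.

\subsection{Incentives}
The original proof treats false valuations and withheld invitations separately, with an observation and a lemma for each. We treat them together, by showing that every deviation gives a buyer at most the profit of a trade that is open to her when she is truthful.

This is an instance of the taxation principle~\cite{rochet85}, and the prices are Vickrey's~\cite{vickrey61}. Reading a diffusion reward as a resale profit comes from~\cite{li17,zhao18,liu22}. Two structural facts also come from~\cite{liu22} and are reproved below. A child who is not removed from her parent's round is outbid by $\K$ siblings, and a removed child cannot alter the removed set while staying in it.

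\subsection{Revenue}
As in~\cite{liu22}, we split each payment into a charge and a refund, and cover the refunds of one layer by the charges of the next. The main work is to compare the charges in the first layer with the VCG revenue. This needs an argument, since higher bids can lower VCG revenue even in matching markets~\cite{hartline26}. The original proof divides the first layer into three groups and exchanges sums of order statistics between them. We replace that step by one line, which sums the inequality already used for incentives.

\section{The Mechanism on Trees}\label{trees}
Suppose the network is a tree rooted at $s$, and consider the subtree of valid buyers. Call a buyer a \emph{relay} if she has a child in it. The seller knows an integer $\mu$ such that
\begin{equation}\label{bound}
\text{in every report profile, each buyer has at most $\mu$ relay children.}
\end{equation}

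Arrange the children of buyer $i$ in a \emph{queue}. The relays come first, in alphabetical order, and the others follow in decreasing order of their first bids. The children after position $\K+\mu$ are called \emph{spare} and form the set $S_i$. Buyers in $\La_1$ are never spare. The \emph{block} of $i$ is $B_i=\{i\}\cup S_i$, and the \emph{market} of round $l$ is $M_l=\bigcup_{i\in\La_l}B_i$.

\begin{algorithm}[ht]
\caption{LDM-Tree}\label{alg}
\begin{algorithmic}[1]
\STATE Set $k_1=\K$, and $\pi_i=p_i=0$ for all $i$.
\FOR{$l=1,2,\dots$, as long as $k_l>0$}
\STATE \emph{Accept} the $k_l$ highest bids of $M_l$.
\FOR{$i\in\La_l$}
\STATE Let $\pi_i$ be the number of accepted bids of $i$.
\STATE Set $p_i=W_{k_l}(M_l\setminus B_i)-W_{k_l}(M_l)+\hat v_i(\pi_i)$.
\ENDFOR
\STATE Let $k_{l+1}$ be the number of accepted bids from $\La_{l+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} is the mechanism of~\cite{liu22}. In the notation used there, the first $\K+\mu$ positions of the queue hold the removed set $C_i^{\mathcal R}$. The optima $\mathcal{SW}_{-\mathcal R_l}$ and $\mathcal{SW}_{-D_i}$ are $W_{k_l}(M_l)$ and $W_{k_l}(M_l\setminus B_i)$ plus the welfare of the earlier layers, which cancels in the payment.\footnote{Some convention on ties is necessary for IC. Let $\K=2$ and $\mu=0$. The seller's only neighbor bids $(1,1)$ and has three children, with values $(10,10)$, $(5,0)$ and $(5,0)$. The first child has utility $5$ when truthful. If she lost ties in the queue but won them in the allocation, reporting $(5,5)$ would give her $10$.} Since $k_{l+1}>0$ requires $\La_{l+1}\ne\emptyset$, every round has enough bids, and there is a last round $f$, with $k_{f+1}=0$.

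Fix a round $l$, write $k=k_l$, and let $i\in\La_l$. The \emph{prices} of $i$ are the $k$ highest bids of $M_l\setminus B_i$, listed from lowest to highest. They are all zero if there is no other block. For $0\le m\le k$, let $P_i(m)$ be the sum of her first $m$ prices, and let $V_i(m)=W_m(B_i)$. Let $m_i$ be the number of accepted bids of $B_i$, and let $t_i$ be the sum of the accepted bids of $S_i$. The accepted bids outside $B_i$ are her last $k-m_i$ prices, so
\begin{equation}\label{pay}
\hat v_i(\pi_i)=V_i(m_i)-t_i,\qquad p_i=P_i(m_i)-t_i .
\end{equation}

For example, let $\K=2$ and $\mu=0$. The seller's neighbors $a$ and $b$ bid $(1,0)$ and $(6,2)$, and the children of $a$ bid $(9,0)$, $(7,0)$ and $(4,0)$. Only the last child is spare, so round 1 accepts the bids $6$ and $4$. Buyer $b$ has prices $(1,4)$ and pays $1$ for one unit. Buyer $a$ has prices $(2,6)$ and pays $2-4=-2$. In round 2, her first child gets the other unit for $7$.

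The proofs rest on one fact about the queue and one inequality.

\begin{observation}\label{spare}
Let $j\in\La_l$ be spare. Then $j$ is not a relay, and she has $\K$ siblings whose first bids rank above all her bids. If round $l$ is held, then $\pi_j=p_j=0$, and every price of every buyer in that round is at least $\hat v_j^1$.
\end{observation}

\begin{proof}
By~\eqref{bound}, the first $\K+\mu$ positions of her parent's queue hold all its relays and at least $\K$ other children. This gives the first claim. As $j$ is not a relay, $B_j=\{j\}$. Since $k_l\le\K$, we get $m_j=0$, and so $\pi_j=p_j=0$. Finally, $j$ and those $\K$ siblings lie in different blocks of round $l$. Every block therefore has at least $\K$ bids of value at least $\hat v_j^1$ outside it.
\end{proof}

\begin{lemma}\label{cut}
Let $\lambda$ be the lowest accepted bid in round $l$. For all $i\in\La_l$ and $0\le m\le k_l$,
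\[
V_i(m)-V_i(m_i)\;\le\;\lambda\,(m-m_i)\;\le\;P_i(m)-P_i(m_i).
\]
\end{lemma}

\begin{proof}
The $m_i$ highest bids of $B_i$ are at least $\lambda$, and its other bids are at most $\lambda$. The first $m_i$ prices are rejected bids or zeros, so they are at most $\lambda$. The other prices are accepted bids, so they are at least $\lambda$. Sum over the positions between $m$ and $m_i$.
\end{proof}

A \emph{trade} for $i$ consists of buying $m\le k_l$ units for $P_i(m)$, keeping $x\le m$ of them, and selling the rest to $m-x$ distinct bids of $S_i$ at face value. Its \emph{profit} is her true value $v_i(x)$, plus the proceeds, minus $P_i(m)$. By~\eqref{pay}, her utility is the profit of a trade, whatever she reports. If $\hat v_i=v_i$, then Lemma~\ref{cut} gives
\begin{equation}\label{best}
\text{profit of any $m$-unit trade}\;\le\;V_i(m)-P_i(m)\;\le\;V_i(m_i)-P_i(m_i)\;=\;u_i .
\end{equation}

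\begin{theorem}\label{ir}
Under~\eqref{bound}, LDM-Tree is IR.
\end{theorem}

\begin{proof}
If the buyer's round is held, apply~\eqref{best} to the empty trade. Otherwise her utility is zero.
\end{proof}

\begin{theorem}\label{ic}
On tree networks satisfying~\eqref{bound}, LDM-Tree is IC.
\end{theorem}

\begin{proof}
Fix the other reports. They determine whether $i$ is valid and, if so, her layer $l$. By Theorem~\ref{ir}, we need only consider a deviation that gives her positive utility. Under it, round $l$ is held, and $i$ is not spare by Observation~\ref{spare}.

She is not spare when truthful either. Otherwise, by Observation~\ref{spare}, she would have $S_i=\emptyset$ under every report, and $\K$ siblings with first bids at least $v_i^1$. After deviating she would face prices of at least $v_i^1$ with nobody to sell to, so no trade would have positive profit.

Thus, if $l>1$, the spare children of her parent are the same under both reports: delete $i$ from the queue and take those after position $\K+\mu-1$. No other queue of a buyer in $\La_{<l}$ depends on her report. The earlier rounds therefore see the same bids, and $k_l$ is the same.

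The other blocks of round $l$ do not depend on her report, so her prices are the same too. The deviation can only delete children from her own queue. This moves nobody backward, so $S_i$ can only shrink. Hence the trade she makes after deviating is open to her, with the same profit, when she is truthful. Now apply~\eqref{best}.
\end{proof}

For social welfare and revenue, define the totals
\[
A_l=\sum_{i\in\La_l}V_i(m_i),\qquad G_l=\sum_{i\in\La_l}P_i(m_i),\qquad T_l=\sum_{i\in\La_l}t_i .
\]
Then $T_f=0$, and for $l<f$,
\begin{equation}\label{chain}
A_{l+1}\;\ge\;G_{l+1}\;\ge\;T_l .
\end{equation}
The first inequality is Lemma~\ref{cut} with $m=0$. For the second, $G_{l+1}$ is a sum of $k_{l+1}$ prices of round $l+1$, and $T_l$ is a sum of $k_{l+1}$ bids of spare buyers in $\La_{l+1}$. By Observation~\ref{spare}, each such price is at least each such bid.

\begin{proposition}\label{sw}
Under~\eqref{bound}, LDM-Tree attains at least the social welfare of VCG on $\La_1$.
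\end{proposition}

\begin{proof}
By~\eqref{pay} and~\eqref{chain}, its social welfare is
\[
\sum_{l\le f}(A_l-T_l)\;\ge\;A_1\;=\;W_{\K}(M_1)\;\ge\;W_{\K}(\La_1).\qedhere
\]
\end{proof}

\begin{proposition}\label{nw}
Under~\eqref{bound}, LDM-Tree allocates all $\K$ items.
\end{proposition}

\begin{proof}
Round $l$ allocates $k_l-k_{l+1}$ units, and $k_1-k_{f+1}=\K$.
\end{proof}

\begin{theorem}\label{rev}
Under~\eqref{bound}, LDM-Tree earns at least the revenue of VCG on $\La_1$.
\end{theorem}

\begin{proof}
By~\eqref{pay} and~\eqref{chain}, its revenue is $\sum_{l\le f}(G_l-T_l)\ge G_1$. VCG on $\La_1$ is round 1 with every $S_i$ replaced by $\emptyset$, and Lemma~\ref{cut} applies to it as well. Mark its quantities with a star. Removing bids cannot raise a price, so $P_i\ge P_i^*$. Summing over $i\in\La_1$ and using $\sum_im_i=\sum_im_i^*=\K$, we get
\[
G_1\;\ge\;\sum_iP_i^*(m_i)\;\ge\;\sum_i\bigl(P_i^*(m_i^*)+\lambda^*(m_i-m_i^*)\bigr)\;=\;\sum_iP_i^*(m_i^*).
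\]
The last sum is the VCG revenue.
\end{proof}

\section{The Mechanism on Graphs}\label{graphs}
On a general network, LDM builds the BFS tree of the reported invitations, visiting neighbors in alphabetical order, and runs LDM-Tree on it. Condition~\eqref{bound} now refers to these BFS trees. Apart from Theorem~\ref{ic}, each result above concerns a single report profile, and so a single tree. This gives the following corollary.

\begin{corollary}
On any network whose BFS trees satisfy~\eqref{bound}, LDM is IR and non-wasteful, and its social welfare and revenue are at least those of VCG on $\La_1$.
\end{corollary}

\subsection{The Failure of LDM}
Corollary 2 of~\cite{liu22} also asserts that LDM is IC on graphs. This assertion is false.

\begin{proposition}\label{counter}
For every $\K\ge1$ and $\mu\ge1$, there is a network whose BFS trees satisfy~\eqref{bound} and on which LDM is not IC.
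\end{proposition}

\begin{proof}
The seller's only neighbor is $a$, whose other neighbors are $b$, $c$ and $d_1,\dots,d_{\K+\mu}$. The only further edge joins $b$ and $c$. Let $v_b^1=1$, $v_c^1=2$ and $v_{d_h}^1=3+h$. All other marginal values, including those of $a$, are zero. In any profile at most one buyer besides $a$ is a relay, so~\eqref{bound} holds.

Let all valuations be reported truthfully, and let everyone except $a$ invite all her neighbors. Since $B_a$ is the only block of round 1, we have $u_a=W_{\K}(B_a)$. If $a$ invites everyone, none of her children is a relay. Then $S_a=\{b,c\}$ and $u_a\le3$. If she invites everyone except $b$, then $b$ becomes a child of $c$. Now $c$ is a relay and moves to the front of the queue, so $S_a=\{d_1\}$ and $u_a=4$.
\end{proof}

The reduction from graphs to trees in~\cite[Theorem 4]{liu22} supposes that a hidden neighbor is reattached to a buyer in the deviator's own layer. Here she is reattached to a child of the deviator, which reorders the deviator's queue.

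\subsection{A Corrected Mechanism}
The remedy is to recognize a relay by her invitations instead of her children in the BFS tree. Fix an integer $\tau$ with $0\le\tau\le\K+\mu$, and call $j\in\La_l$ a relay if she invites more than $\tau$ buyers outside $\La_{<l}$. Let $\mathrm{LDM}_\tau$ be LDM with this definition and no other change. On tree networks, $\mathrm{LDM}_0$ is exactly LDM-Tree.

\begin{theorem}\label{graph}
Let $0\le\tau\le\K+\mu$, and suppose that~\eqref{bound} holds for the new definition of a relay. Then $\mathrm{LDM}_\tau$ is IR, IC and non-wasteful, and its social welfare and revenue are at least those of VCG on $\La_1$.
\end{theorem}

On a network with cycles, $\mathrm{LDM}_0$ may need a much larger $\mu$ than LDM does. A different threshold lets the seller work with only the prior knowledge assumed in~\cite{liu22}, although the mechanism then need not agree with LDM-Tree on trees.

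\begin{corollary}\label{same}
Suppose that in the BFS tree of every report profile, each buyer has at most $\mu_0$ children who have children. Then $\mathrm{LDM}_\tau$ with $\tau=\mu=2\mu_0$ has all five properties of Theorem~\ref{graph}.
\end{corollary}

Both proofs are given in the appendix.

\section{Conclusions}
We proved the five properties of LDM-Tree by viewing each buyer as a trader who faces a list of prices. The lowest accepted bid of a round shows both that the chosen quantities are best for each trader and that they minimize the total charge. The first fact gives the incentives, and the second gives the revenue comparison. On graphs, LDM itself is manipulable, but the same proof applies once relays are defined by their invitations. All of these results need a prior bound on the network. We do not address the question, raised in~\cite{liu22}, of removing it.

\appendix
\section{Proofs for Section~\ref{graphs}}

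\begin{proof}[Proof of Theorem~\ref{graph}]
A buyer $j$ who is not a relay has at most $\tau\le\K+\mu$ children. So $S_j=\emptyset$, and this stays true if she invites fewer neighbors. Outside the proof of Theorem~\ref{ic}, Section~\ref{trees} uses nothing about relays except this fact and~\eqref{bound}. Only IC remains to be checked.

Let $i\in\La_l$ deviate and obtain positive utility. The reports of $\La_{<l}$ determine the first $l$ layers, the tree edges among them, and the order in which BFS scans $\La_l$. So the report of $i$ changes none of these, nor the relay status of any other buyer in these layers. The first three paragraphs of the proof of Theorem~\ref{ic} therefore apply, and $k_l$ is the same as when she is truthful.

Each buyer in $\La_{l+1}$ is the child of her first inviter in the scan of $\La_l$. Under the deviation, $i$ thus gains no child, and no other buyer in $\La_l$ loses one. A buyer who stays in $\La_{l+1}$ keeps her relay status, which depends only on her own report and the first $l$ layers. So the queue of $i$ changes only by deletions, and the queues of the other buyers in $\La_l$ change only by insertions.

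It follows that $S_i$ can only shrink and that the other blocks can only grow, so the prices of $i$ can only rise. The trade she makes after deviating is therefore open to her, with at least the same profit, when she is truthful. Apply~\eqref{best}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{same}]
By Theorem~\ref{graph}, it suffices to show that no buyer ever has more than $\mu_0$ relay children. Suppose that $i\in\La_l$ has a set $J$ of $\mu_0+1$ of them. Each $j\in J$ invites at least $2\mu_0+1$ buyers outside the first $l$ layers, and at least $\mu_0+1$ of these lie outside $J$. So we can greedily choose distinct such invitees $w_j\notin J$, one for each $j\in J$.

Now let the buyers keep only the invitations along the tree path to $i$, those from $i$ to $J$, and the one from each $j$ to $w_j$. In the BFS tree of this profile, $i$ has $\mu_0+1$ children who have children, a contradiction.
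\end{proof}

\end{document}
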